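\documentclass[conference]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\bd}{\mathbf d}
\newcommand{\bl}{\boldsymbol\ell}
\newcommand{\one}{\mathbf 1^{\top}}
\newcommand{\E}{\mathbb E}
\newcommand{\cT}{\mathcal T}
\newcommand{\on}{\mathrm{on}}
\newcommand{\off}{\mathrm{off}}

\begin{document}
\title{A Short Proof of the Procrastination Theorem for EV Charging
under Net Energy Metering}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the theorem of Jeon, Tong, and Zhao that a procrastination
threshold policy optimally schedules EV charging and flexible loads under
time-of-use net energy metering. Their model has independent renewable
generation, additive concave utilities, sell rates below all retail rates,
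and a linear noncompletion penalty above all retail rates. We give a short,
self-contained proof of the whole theorem from one identity. With the
remaining charging demand held fixed, the identity gives the three-zone
policy. With that demand left free, it gives the thresholds. Treating a
battery as one more load then yields their myopic storage policy, with
weakly ordered thresholds, and its optimality when the state of charge
never reduces the battery's power limits. An example shows that it is not
enough for the state of charge to avoid its bounds.
\end{abstract}

\begin{IEEEkeywords}
EV charging, net energy metering, threshold policy, stochastic dynamic
programming
\end{IEEEkeywords}

\section{Introduction}
We consider a household that must charge an electric vehicle (EV) by a
deadline while serving flexible loads from the grid and from random rooftop
generation. Under net energy metering (NEM), imported energy costs more
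than exported energy earns. The household therefore has a reason to
postpone purchases for the EV, since later generation may make them
unnecessary.

Jeon, Tong, and Zhao \cite[Thm.~1]{jtz23} made this precise. An optimal
policy imports, balances, or exports according to the level of generation,
and its charging decisions follow thresholds on the remaining demand. When
no higher retail rate lies ahead, it buys for the EV only what could not be
delivered later. This paper gives a simpler proof of that theorem.

\subsection{Related works}
For the proof of its Theorem~1, \cite{jtz23} refers to \cite{jtz22}. That
proof bounds the slopes of the value function by induction, and proves
concavity starting from the consumption theorem of \cite{at22}. It then
splits the Bellman equation into three convex programs and checks a
Karush--Kuhn--Tucker (KKT) system for each. A further induction inserts the
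resulting policy into the value function to identify the thresholds. For
storage, \cite{jtz23} adds three propositions from \cite{atz22} and a KKT
analysis with five cases.

Later work widens the model. Markovian generation and convex penalties are
treated in \cite{jtz25}, where first-order conditions define the
thresholds. Several EVs under a time-invariant tariff are treated in
\cite{jtz26a}, by an interchange argument, and in \cite{jtz26b}, which
includes price-elastic loads. The proof in \cite{jtz26b} writes the payment
as a maximum of linear prices, as we do. It rests on concavity and three
inductive slope bounds, and it leaves the net-zero allocation to the
Bellman equation. We work in the model of \cite{jtz23} and do not claim
these extensions.

Our tools are classical. Certifying an allocation by a price is the
Lagrangian argument of Everett \cite{everett}; under NEM, a balancing price
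between the two rates appears in \cite{at22,at24}. Moving toward a target
as far as capacity permits is the base-stock rule of inventory theory; see,
e.g., \cite{secomandi}. Parametrizing a monotone curve by the sum of its
coordinates is Minty's device \cite[Sec.~24]{rock}. Our Lemma~\ref{lem} is
modeled on the calculation that turns an infimal convolution into a sum of
conjugates \cite[Sec.~16]{rock}. Relaxing the battery's capacity constraint
follows \cite{atz22}. None of these works is needed to check our proofs.

\subsection{Summary of results and contributions}
The results are those of \cite{jtz23}, and our contribution is the proof.
First, we prove its Theorem~1 in full: the three zones, the net-zero
allocation, monotonicity, and the threshold formulas. The main
simplification concerns the thresholds. A threshold maximizes the expected
value function plus a linear term. At the relevant prices, one point is a
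maximizer for \emph{every} realization of generation, so the expectation
never has to be analyzed. This replaces the slope bounds and the
zone-by-zone induction, and it needs no knowledge of the optimal policy.
The policy itself comes from lowering a price until demand meets
generation. This replaces the KKT systems and also resolves ties.

Second, the same argument gives the storage results, Theorems~2 and~3 of
\cite{jtz23}, with two qualifications. The strict ordering of thresholds
stated there must be weak. Also, a ``nonbinding'' state of charge (SoC)
constraint is taken to mean one that does not reduce the battery's power
limits. Section~\ref{sec:ex} shows that optimality can fail if the SoC
merely avoids its bounds.

Boldface symbols denote vectors, $\preceq$ is the coordinatewise order, and
$[x]^+=\max\{x,0\}$. All proofs are in the Appendix.

\section{Problem Formulation}
We recall the model of \cite{jtz23}, with intervals
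$t\in\cT=\{0,\dots,T-1\}$.

\subsection{EV, load, and battery model}
\paragraph{Generation $(r_t)$} The $r_t$ are independent with finite means,
and $r_t$ is observed before the decision at $t$.

\paragraph{Charging $(v_t)$} Starting from a given $y_0\ge0$, the remaining
demand obeys $y_{t+1}=y_t-v_t$, where $0\le v_t\le\min\{y_t,\bar v\}$.
Charger efficiency is absorbed by rescaling $y_t$.

\paragraph{Flexible loads $(\bd_t)$} A vector
$0\preceq\bd_t\preceq\bar{\bd}$ earns $U_t(\bd_t)=\sum_iU_{ti}(d_{ti})$,
with each $U_{ti}$ continuous and concave.

\paragraph{Battery $(e_t)$} An operation $e_t\in[-\underline e,\bar e]$
moves the SoC to $s_{t+1}=s_t+\phi(e_t)$, where
\[
\phi(e)=\eta_c[e]^+-[-e]^+/\eta_d,\qquad \eta_c,\eta_d\in(0,1].
\]
The SoC starts at a given $s_0$ and must stay in $[0,B]$.

\subsection{Tariff model}
Net consumption $z_t=v_t+\one\bd_t+e_t-r_t$ is billed as
\[
P_t(z_t)=\max\{\pi_t^-z_t,\ \pi_t^+z_t\},
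\]
with sell rate $\pi_t^-$ and retail rate $\pi_t^+$. The horizon consists of
three consecutive, possibly empty, periods $\cT_{\off,1}$, $\cT_\on$, and
$\cT_{\off,2}$. The rates are $\pi_\on^\pm$ in the middle period and
$\pi_\off^\pm$ in the other two.

\subsection{The co-optimization problem}
The household chooses a nonanticipative policy to maximize
\begin{equation}\label{eq:obj}
\E\Big[\sum_{t\in\cT}\big(U_t(\bd_t)-P_t(z_t)\big)
-\alpha y_T+\beta s_T\Big].
\end{equation}
As in \cite{jtz23}, we assume throughout that
\begin{equation}\label{eq:order}
\pi_\off^-<\pi_\on^-<\beta\eta_c<\beta/\eta_d
<\pi_\off^+<\pi_\on^+<\alpha.
\end{equation}
Without a battery, $e_t=0$ and the terms containing $\beta$ are deleted
from \eqref{eq:obj} and \eqref{eq:order}.

\section{Procrastination Threshold Policy (No Battery)}\label{sec:main}
For all $y\ge0$, set $\bar V_T(y)=-\alpha y$ and
\begin{equation}\label{eq:dp}
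\begin{aligned}
Q_t&=U_t(\bd)-P_t(v+\one\bd-r)+\bar V_{t+1}(y-v),\\
V_t(y,r)&=\max_{v,\bd}Q_t,\qquad \bar V_t(y)=\E\,V_t(y,r_t),
\end{aligned}
\end{equation}
where the maximum is over feasible actions. For a price $p<\alpha$, define
the sets of best responses
\begin{align*}
W_t(p)&=\argmax_{y\ge0}\ \{\bar V_t(y)+py\},\\
D_t(p)&=\argmax_{0\preceq\bd\preceq\bar{\bd}}\ \{U_t(\bd)-p\one\bd\}.
\end{align*}
These are the inverse maps used in \cite{jtz23}. Indeed,
$W_t(p)=(\partial\bar V_t)^{-1}(-p)$. If the marginal utilities $L_{ti}$
are invertible, then $D_t(p)$ is the single point whose coordinates are
$L_{ti}^{-1}(p)$ clipped to $[0,\bar d_i]$.

Choose any $w_t(p)\in W_t(p)$ and $\bl_t(p)\in D_t(p)$, and put
\begin{gather*}
l_t(p)=\one\bl_t(p),\qquad h_\theta(y)=\min\{\bar v,[y-\theta]^+\},\\
\tau_t=w_{t+1}(\pi_t^+),\qquad \Delta_t^+(y)=l_t(\pi_t^+)+h_{\tau_t}(y),\\
\delta_t=w_{t+1}(\pi_t^-),\qquad
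\Delta_t^-(y)=l_t(\pi_t^-)+h_{\delta_t}(y).
\end{gather*}

\begin{theorem}[Procrastination threshold policy]\label{thm:main}
Consider the problem without a battery.

\textup{(a)} There is an optimal policy in which $v_t^*$ and every
$d_{ti}^*$ are nondecreasing in $r_t$, and
\[
(v_t^*,\bd_t^*)=
\begin{cases}
(h_{\tau_t}(y_t),\,\bl_t(\pi_t^+)), & r_t<\Delta_t^+(y_t),\\
(h_{\delta_t}(y_t),\,\bl_t(\pi_t^-)), & r_t>\Delta_t^-(y_t),\\
(h_\theta(y_t),\,\bd), & \text{otherwise}.
\end{cases}
\]
In the last case, $v_t^*+\one\bd_t^*=r_t$, and $\theta\in W_{t+1}(\nu)$ and
$\bd\in D_t(\nu)$ for a common price $\nu\in[\pi_t^-,\pi_t^+]$.

\textup{(b)} One may choose $\tau_t=(T-t-1)\bar v$ for
$t\in\cT_\on\cup\cT_{\off,2}$. One may also choose $\delta_t=0$ for
$t\in\cT_{\off,1}\cup\cT_{\off,2}$, and for $t\in\cT_\on$ when
$\cT_{\off,2}=\emptyset$.
\end{theorem}

The optimal policy need not be unique. With no generation and a constant
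positive retail rate, for instance, all schedules that finish on time cost
the same.

A point of $W_{t+1}(p)$ is the demand that the household would like to
leave for later if it could charge without limit at price $p$ now. An
interval whose retail rate is at most $p$ adds a full $\bar v$ to this
amount, whatever its generation. An interval whose sell rate is at least
$p$ adds nothing. This rule, Lemma~\ref{lem} below, gives part (b) and the
following proposition.

\begin{proposition}[Behavior within a period]\label{prop}
The choices in Theorem~\ref{thm:main}(b) can be completed so that
\[
\tau_t=\tau_{t+1}+\bar v,\qquad \delta_t=\delta_{t+1}
\]
whenever $t$ and $t+1$ lie in the same period. Under the resulting policy,
$z_{t_0}^*v_{t_0}^*>0$ implies $v_t^*=\bar v$ at every later $t$ in the
period of $t_0$.
\end{proposition}

\section{Prosumer Decisions with Storage}
The myopic problem of \cite{jtz23} freezes the SoC at its current value
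$s$. It limits $e$ to $[-\underline e',\bar e']$, where
\[
\underline e'=\min\{\underline e,\eta_ds\},\qquad
\bar e'=\min\{\bar e,(B-s)/\eta_c\},
\]
and credits salvage value immediately. With
$\bar V_T^M(s,y)=\beta s-\alpha y$, its recursion is
\begin{equation}\label{eq:myopic}
\begin{aligned}
\bar V_t^M(s,y)=\E\max_{v,\bd,e}\big\{&U_t(\bd)+\beta\phi(e)-P_t(z)\\
&+\bar V_{t+1}^M(s,y-v)\big\},
\end{aligned}
\end{equation}
where $z=v+\one\bd+e-r_t$. In this section $W_t$, $w_t$, $\tau_t$,
$\delta_t$, and $\Delta_t^\pm$ are defined from $\bar V_t^M(s,\cdot)$. Let
$\sigma_t^+=w_{t+1}(\beta/\eta_d)$, $\sigma_t^-=w_{t+1}(\beta\eta_c)$, and
\begin{align*}
\Delta_{t,0}&=\Delta_t^+(y_t)-\underline e', &
\Delta_{t,5}&=\Delta_t^-(y_t)+\bar e',\\
\Delta_{t,2}&=l_t(\beta/\eta_d)+h_{\sigma_t^+}(y_t), &
\Delta_{t,1}&=\Delta_{t,2}-\underline e',\\
\Delta_{t,3}&=l_t(\beta\eta_c)+h_{\sigma_t^-}(y_t), &
\Delta_{t,4}&=\Delta_{t,3}+\bar e'.
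\end{align*}

\begin{theorem}[Myopic policy]\label{thm:myopic}
We have $\tau_t\ge\sigma_t^+\ge\sigma_t^-\ge\delta_t$ and
$\Delta_{t,0}\le\dots\le\Delta_{t,5}$, and Theorem~\ref{thm:main}(b) still
holds. The maximum in \eqref{eq:myopic} is attained by decisions
$v_t^*,\bd_t^*,e_t^*$ that are nondecreasing in $r_t$ and follow
Table~\ref{tab}. Their net consumption is
\[
z_t^*=[\Delta_{t,0}-r_t]^+-[r_t-\Delta_{t,5}]^+.
\]
\end{theorem}

\begin{table}[t]
\caption{Myopic decisions}\label{tab}
\centering
\setlength{\tabcolsep}{3pt}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccc}
\hline
$r_t$ & $\nu$ & $v_t^*$ & $\bd_t^*$ & $e_t^*$\\
\hline
$<\Delta_{t,0}$ & $\pi_t^+$ & $h_{\tau_t}(y_t)$ & $\bl_t(\nu)$
 & $-\underline e'$\\
$[\Delta_{t,0},\Delta_{t,1})$ & $[\beta/\eta_d,\pi_t^+]$
 & $h_\theta(y_t)$ & $\bd$ & $-\underline e'$\\
$[\Delta_{t,1},\Delta_{t,2})$ & $\beta/\eta_d$
 & $h_{\sigma_t^+}(y_t)$ & $\bl_t(\nu)$ & $r_t-\Delta_{t,2}$\\
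$[\Delta_{t,2},\Delta_{t,3})$ & $[\beta\eta_c,\beta/\eta_d]$
 & $h_\theta(y_t)$ & $\bd$ & $0$\\
$[\Delta_{t,3},\Delta_{t,4})$ & $\beta\eta_c$
 & $h_{\sigma_t^-}(y_t)$ & $\bl_t(\nu)$ & $r_t-\Delta_{t,3}$\\
$[\Delta_{t,4},\Delta_{t,5})$ & $[\pi_t^-,\beta\eta_c]$
 & $h_\theta(y_t)$ & $\bd$ & $\bar e'$\\
$\ge\Delta_{t,5}$ & $\pi_t^-$ & $h_{\delta_t}(y_t)$ & $\bl_t(\nu)$
 & $\bar e'$\\
\hline
\end{tabular}

\smallskip
In rows 2, 4, and 6, $\theta\in W_{t+1}(\nu)$ and $\bd\in D_t(\nu)$ for
some $\nu$ in the stated range, and $z_t^*=0$.
\end{table}

Table~\ref{tab} is Algorithm~1 of \cite{jtz23}. There $\Delta_{t,0}$ and
$\Delta_{t,1}$ are truncated at zero, which changes nothing for $r_t\ge0$.
The inequalities $\tau_t\ge\sigma_t^+\ge\sigma_t^-\ge\delta_t$ are stated
there as strict, but all four thresholds equal zero at $t=T-1$.

The \emph{myopic policy} applies these decisions with $s=s_t$ in each
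interval. Ties are broken in a way that depends on $s$ only through
$(\underline e',\bar e')$.

\begin{theorem}[Optimality of the myopic policy]\label{thm:opt}
Suppose the SoC constraint is nonbinding along the myopic policy, in the
sense that almost surely $\underline e'=\underline e$ and $\bar e'=\bar e$
at every $t\in\cT$. Then the myopic policy maximizes \eqref{eq:obj}. The
hypothesis holds whenever
$T\underline e/\eta_d\le s_0\le B-T\eta_c\bar e$.
\end{theorem}

\section{Numerical Example}\label{sec:ex}
The hypothesis of Theorem~\ref{thm:opt} cannot be weakened to $0<s_t<B$ for
all $t$. Take two off-peak intervals, no flexible loads, and
\begin{gather*}
\pi_\off^-=1,\quad \pi_\off^+=10,\quad \alpha=12,\quad \beta=4,\\
\eta_c=\tfrac12,\quad \eta_d=1,\quad y_0=\bar v=2,\\
\underline e=\bar e=6,\quad s_0=1,\quad B=10.
\end{gather*}
Let $r_0=6$, and let $r_1$ be $0$ with probability $1/4$ and $8$ otherwise.

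At $t=0$, each unit given to the EV forgoes salvage value $2$. The myopic
problem assumes that at most one unit can be discharged at $t=1$. It thus
prices the first deferred unit at $(4+3)/4<2$ and the second at
$(10+3)/4>2$, and it chooses $(v_0,e_0)=(1,5)$. The resulting expected
reward is $(10+3\cdot27)/4=22.75$. Choosing $(v_0,e_0)=(0,6)$ instead earns
$(8+3\cdot28)/4=23$. Under both policies the SoC stays in $[1,7]$.

\section{Conclusion}
The procrastination threshold policy and its thresholds both follow from
one decomposition of the Bellman objective. A battery with fixed power
limits fits the same argument as an additional load. The argument does not
describe the optimal policy when the SoC reduces those limits.

\appendices
\section{Proofs}

\subsection{Standard facts about the value function}
Each $\bar V_t$ is finite, continuous, and concave on $[0,\infty)$. Indeed,
if this holds at $t+1$, then $Q_t$ is continuous and jointly concave in
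$(y,v,\bd)$ on a convex set. Hence $V_t$ is concave in $y$. It is
continuous because the substitution $v=\lambda\min\{y,\bar v\}$ makes it a
maximum over a fixed compact set. Both properties pass to the expectation,
since $|V_t(y,r)-V_t(y,0)|\le C|r|$ for a constant $C$.

Actions are bounded, so the same induction shows that
$\bar V_t(y)+\alpha y$ is bounded above. Thus $W_t(p)$ is nonempty for
$p<\alpha$.

Finally, by independence, every policy satisfies
\[
\E\big[U_t(\bd_t)-P_t(z_t)+\bar V_{t+1}(y_{t+1})\big]\le\E\,\bar V_t(y_t),
\]
with equality if it maximizes $Q_t$ almost surely. Summing over $t$ shows
that a policy that always maximizes $Q_t$ is optimal.

\subsection{The identity and the shift lemma}
Write $u=y-v$ and $z=v+\one\bd-r$. For every price $p$,
\begin{equation}\label{eq:id}
\begin{aligned}
Q_t+p(y-r)={}&\big[U_t(\bd)-p\one\bd\big]+\big[\bar V_{t+1}(u)+pu\big]\\
&+\big[pz-P_t(z)\big].
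\end{aligned}
\end{equation}

\begin{lemma}[Shift]\label{lem}
Let $p<\alpha$ and $\theta\in W_{t+1}(p)$. If $p\ge\pi_t^+$, then
$\theta+\bar v\in W_t(p)$. If $p\le\pi_t^-$, then $\theta\in W_t(p)$.
\end{lemma}

\begin{proof}
Fix $r$ and maximize \eqref{eq:id} over $y\ge0$ as well as over the action.
Then $u\ge0$, $v\in[0,\bar v]$, and $\bd$ vary independently, with $y=u+v$.
Only the second bracket contains $u$, so $u=\theta$ is optimal. Only the
third contains $v$. It is nondecreasing in $v$ if $p\ge\pi_t^+$, and
nonincreasing if $p\le\pi_t^-$. Hence $y=\theta+\bar v$ in the first case,
and $y=\theta$ in the second, maximizes $V_t(y,r)+py$. This point does not
depend on $r$, so it also maximizes $\bar V_t(y)+py$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
\emph{Step 1: a price certifies an action.}
Fix $(y,r)$ and take $p=\nu\in[\pi_t^-,\pi_t^+]$ in \eqref{eq:id}. Any
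$\bd\in D_t(\nu)$ maximizes the first bracket. The second is concave in $u$
and peaks at any $\theta\in W_{t+1}(\nu)$. On the feasible range
$[y-\bar v]^+\le u\le y$, it is therefore maximized at the point nearest
$\theta$, that is, at $v=h_\theta(y)$. The third bracket is never positive,
and it vanishes if
\begin{equation}\label{eq:tight}
z=0,\ \text{ or }\ (z>0,\ \nu=\pi_t^+),\ \text{ or }\
(z<0,\ \nu=\pi_t^-).
\end{equation}
So $(h_\theta(y),\bd)$ maximizes $Q_t$ whenever it satisfies
\eqref{eq:tight}.

\emph{Step 2: lower the price until demand meets generation.}
If scalars $x$ and $x'$ maximize $f(x)-px$ and $f(x)-p'x$ over the same
set, adding the two optimality inequalities gives $(p-p')(x'-x)\ge0$. Since
$U_t$ is additive, every coordinate of
\[
\big(-\nu,\ -w_{t+1}(\nu),\ \bl_t(\nu)\big)
\]
is therefore nondecreasing as $\nu$ falls from $\pi_t^+$ to $\pi_t^-$. At
each jump of this vector, join its value to its one-sided limits by line
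segments. This produces a nondecreasing path $\Gamma$ of points
$(-\nu,-\theta,\bd)$. The path is continuous: the sum of the coordinates
takes each value in a compact interval exactly once, and each coordinate is
1-Lipschitz in that sum. Limits of maximizers are maximizers, and the sets
of maximizers are convex. Hence $\theta\in W_{t+1}(\nu)$ and
$\bd\in D_t(\nu)$ all along $\Gamma$.

Along $\Gamma$, the demand $h_\theta(y)+\one\bd$ rises continuously from
$\Delta_t^+(y)$ to $\Delta_t^-(y)$. Stop at the first point where it is at
least $r$, or at the end if there is no such point.\footnote{This rule is
Borel measurable: $\Gamma$ does not depend on $(y,r)$, and the states that
stop at or before a given point form a closed set.} If $r<\Delta_t^+(y)$,
we stop at the start, with $z>0$ and $\nu=\pi_t^+$. If $r>\Delta_t^-(y)$,
we stop at the end, with $z<0$ and $\nu=\pi_t^-$. Otherwise $z=0$. Thus
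\eqref{eq:tight} holds, and the action is optimal and has the stated form.
A larger $r$ stops no earlier, which gives monotonicity. This proves (a).

\emph{Step 3: the thresholds.}
For $p<\alpha$ we have $W_T(p)=\{0\}$. Apply Lemma~\ref{lem} at times
$T-1,\dots,t+1$. If no later retail rate exceeds $\pi_t^+$, this gives
$(T-t-1)\bar v\in W_{t+1}(\pi_t^+)$. If no later sell rate is below
$\pi_t^-$, it gives $0\in W_{t+1}(\pi_t^-)$. By \eqref{eq:order}, these
conditions hold in the respective cases of (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
\begin{proof}
Choose the thresholds at the last interval of each period, following
Theorem~\ref{thm:main}(b) where it applies. Lemma~\ref{lem} extends them
backward through the period by the stated recursions, in agreement with
(b).

If $z_{t_0}^*v_{t_0}^*>0$, then $v_{t_0}^*=h_{\tau_{t_0}}(y_{t_0})>0$, so
$y_{t_0+1}\ge\tau_{t_0}$. Within the period,
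$y_t\ge\tau_{t-1}=\tau_t+\bar v$ implies
$v_t^*\ge h_{\tau_t}(y_t)=\bar v$ and $y_{t+1}\ge\tau_t$. Induction on $t$
finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:myopic}}
\begin{proof}
Fix $s$. Up to the constant $\beta s$, recursion \eqref{eq:myopic} is
\eqref{eq:dp} with one more load, which has the concave utility $\beta\phi$
on $[-\underline e',\bar e']$. Nothing above used that a load's lower limit
is zero, so the proof of Theorem~\ref{thm:main} applies. The order of
$\tau_t,\sigma_t^+,\sigma_t^-,\delta_t$ follows from \eqref{eq:order} and
the monotonicity of $w_{t+1}$.

A best response of the new load is $-\underline e'$ for
$\nu\ge\beta/\eta_d$, zero for $\beta\eta_c\le\nu\le\beta/\eta_d$, and
$\bar e'$ for $\nu\le\beta\eta_c$. At each of the two break prices, all
values between the adjacent responses are also best responses.

Build $\Gamma$ for the EV and the original loads, and traverse it starting
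with $e=-\underline e'$. Pause at
$(-\beta/\eta_d,-\sigma_t^+,\bl_t(\beta/\eta_d))$ and raise $e$ to $0$.
Pause again at $(-\beta\eta_c,-\sigma_t^-,\bl_t(\beta\eta_c))$ and raise
$e$ to $\bar e'$. This is a continuous nondecreasing path of best responses
with five legs. At their six endpoints, the demand $h_\theta(y_t)+\one\bd+e$
equals $\Delta_{t,0},\dots,\Delta_{t,5}$, in that order. By monotonicity,
points with equal demand give the same action. The stopping rule of Step~2
now yields Table~\ref{tab}, the formula for $z_t^*$, and monotonicity in
$r_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:opt}}
\begin{proof}
Delete the constraint $s_t\in[0,B]$. Since
$\beta s_T=\beta s_0+\sum_t\beta\phi(e_t)$, the relaxed problem has, up to
a constant, the recursion \eqref{eq:myopic} with
$(\underline e',\bar e')=(\underline e,\bar e)$. By hypothesis, the myopic
policy almost surely attains the maximum in this recursion at every $t$, so
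it is optimal for the relaxed problem. It is feasible for the original
problem, hence optimal there too.

For the last claim, the SoC falls by at most $\underline e/\eta_d$ and
rises by at most $\eta_c\bar e$ per interval. The condition on $s_0$
therefore gives $\underline e/\eta_d\le s_t\le B-\eta_c\bar e$ for all
$t\le T-1$, which is the hypothesis.
\end{proof}

\end{document}
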